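# An exact invasion criterion for coexistence under harvesting in discrete-time stochastic communities

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine when harvesting can keep $n$ interacting species together in a random environment. The fitness functions may be nonlinear, subject to an equicontinuity and a moment condition. The environment is i.i.d., and years in which no population grows have positive probability. Each species can be harvested separately, escapements have a fixed ceiling, and a strategy must remove at least some fixed positive fraction of every population each year. The invasion rates into the harvested subcommunities define a deterministic differential inclusion. If it has a solution running from $(1,\dots,1)$ to the origin, one stationary strategy makes all the species persist from every positive initial state. If it does not, the smallest density tends to zero almost surely under every strategy. No genericity condition is needed.

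The second part of the paper solves the optimal proportional harvesting problem for dissipative Ricker communities with bounded random coefficients, in any dimension. The optimal yield is the maximum of an explicit function of the mean coefficients, and it is attained by a strategy under which the retained species persist.

## 1. Introduction

Harvesting can destroy coexistence, and it can also create it. Hening (2019) observed both effects in stochastic difference equations with two species. In the competitive Ricker model, removing a fixed proportion of the dominant species can rescue the other one. That paper also found that threshold strategies change the invasion rates in a pair of species, and it optimized the yield of proportional strategies. This raises two questions for communities of any size. When is there *some* strategy under which all the species coexist? Can the best proportional strategy be found when the dynamics cannot be classified?

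For a fixed strategy the main tool is the weighted invasion criterion of Hofbauer (1981), in the stochastic form developed by Schreiber, Benaïm and Atchadé (2011), Benaïm and Schreiber (2019) and Hening, Nguyen and Chesson (2021). It is a sufficient condition, and the accompanying extinction theorems are partial converses. Sharp results for unharvested systems cover special classes. These include generic three-species diffusions (Hening, Nguyen and Schreiber 2022), deterministic models with acyclic invasion graphs (Hofbauer and Schreiber 2022), and Volterra–Lyapunov stable interactions (Ramirez Osorio 2026). Work on multispecies stochastic harvesting has concentrated on value functions and the form of optimal policies (Mendelssohn 1980; Hening, Tran, Phan and Yin 2019). We know of no earlier necessary and sufficient condition for the existence of a coexistence strategy in general nonlinear communities.

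**Coexistence under harvesting.** Theorem 2.1 gives such a condition, for strategies that remove at least a fixed positive fraction of each species, under assumptions (A1)–(A3) below. The only data it uses are the invasion rates into stationary harvested *proper* subcommunities. It asks whether these subcommunities can be used in succession to bring every species back from rarity. The succession may need infinitely many steps. We give a four-species community which can be maintained although none of its stationary proper subcommunities can be invaded by all the missing species.

The proof borrows from queueing theory. It uses velocities obtained from induced chains on faces (Fayolle, Malyshev and Menshikov 1995), fluid limits (Dai 1995; Meyn 1995), and policies that track a fluid path (Maglaras 2000). For a fixed network, stability need not imply stability of the fluid model (Bramson 1999). We obtain an equivalence because a harvester can always lower the state, and because a rare species can be kept in reserve at almost no cost to the others.

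**Optimal harvesting in the Ricker model.** Maximizing yield over deterministic Lotka–Volterra equilibria is a classical problem (see Matsuda and Abrams 2006). An equilibrium, however, may be unstable or may be abandoned through the loss of a species. Theorem 3.1 shows that, in dissipative Ricker models with bounded random coefficients, the static optimum is nevertheless attained. Its Lagrange multipliers supply the weights in Hofbauer's criterion.

Section 2 contains the criterion and its consequences, and Section 3 treats the Ricker model. The criterion is proved in the appendices.

## 2. Stochastic population dynamics

Write $[n]=\{1,\dots,n\}$. Products, minima and inequalities of vectors are coordinatewise, $\|\cdot\|$ is the maximum norm, and $\mathbf 1_I$ is the indicator vector of $I\subset[n]$.

In year $t$ the *return* $Y_t$ is harvested down to the *escapement* $X_t\le Y_t$, and then
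$$Y^i_{t+1}=X^i_t f_i(X_t,\xi_{t+1}),\qquad i\in[n].\tag{2.1}$$
We fix a ceiling for the escapements and choose units so that $X_t\in\mathcal S:=[0,1]^n$. This is no restriction if the unharvested dynamics stays in a box. The returns may be unbounded. The $f_i$ are strictly positive, and we set $g=\ln f$. We assume:

- **(A1)** The $\xi_t$ are i.i.d. with values in a Polish space.
- **(A2)** The map $g$ is measurable, and continuous in $x\in\mathcal S$ uniformly in $\xi$. The variable $b(\xi_1):=\sup_{x\in\mathcal S}\|g(x,\xi_1)\|$ has a finite exponential moment.
- **(A3)** With positive probability $\xi_1$ is a *bad year*, meaning that $g_i(x,\xi_1)\le0$ for all $i$ and all $x\in\mathcal S$.

For example, these hold if $f_i(x,\xi)=e^{\xi^i}\bar f_i(x)$ with arbitrary continuous $\bar f_i>0$ and nondegenerate Gaussian $\xi$. In general the noise need not have a density. Assumption (A3) rules out the self-sustaining levels of Reed (1978).

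### 2.1. Harvesting

We identify a strategy with its escapement process. For $\varepsilon\in(0,1]$, an **$\varepsilon$-strategy** is an $\mathcal S$-valued process $(X_t)$ with
$$X_{t+1}\le e^{-\varepsilon}X_t f(X_t,\xi_{t+1}).\tag{2.2}$$
Here $(X_t,\xi_t)$ is adapted to a filtration $(\mathcal F_t)$ such that $\xi_{t+1}$ is independent of $\mathcal F_t$. Memory, randomization and random initial states are allowed.

The *margin* $\varepsilon$ may be as small as we like. It says that every species gives some yield, or equivalently that the strategy tolerates a little extra mortality.

Let $\mathcal S^I_+$ be the set of $x\in\mathcal S$ whose positive coordinates are exactly those in $I$, and put $\mathcal S_+=\mathcal S_+^{[n]}$. A probability measure $\mu$ on $\mathcal S^I_+$ is a **managed equilibrium on $I$** if, for some $\varepsilon>0$, there is an $\varepsilon$-strategy for which $X_0$ and $X_1$ both have law $\mu$. Iterating the conditional law of $(\xi_1,X_1)$ given $X_0$ then gives an $\varepsilon$-strategy which is a stationary Markov chain.

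We call $I$ **sustainable** if it carries a managed equilibrium. The empty set is sustainable, with equilibrium $\delta_0$.

The realized per-capita growth rates are
$$r(x)=\mathbb E\,g(x,\xi_1),\qquad r(\mu)=\int r\,d\mu .$$
Call $D^i_t=-\ln X^i_t$ the **depth** of species $i$. For a managed equilibrium on $I$,
$$r_i(\mu)>0,\qquad i\in I.\tag{2.3}$$
Indeed, $\min(D_0^i,M)-\min(D_1^i,M)$ has mean zero and is at most $b(\xi_1)$. Fatou's lemma gives $\mathbb E(D^i_0-D^i_1)\ge0$, and (2.2) then gives $r_i(\mu)\ge\varepsilon$.

### 2.2. Persistence with harvesting

For a proper subset $I$, take the closure of the set of invasion vectors $(r_j(\mu))_{j\notin I}$, where $\mu$ ranges over the managed equilibria on $I$. Let $V(I)$ consist of the vectors lying below some point of this closure. The set $V(I)$ is closed and convex, since mixtures of managed equilibria are managed equilibria. It is empty if $I$ is not sustainable.

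For a Lipschitz curve $d$ in $\mathbb R^n_+$, let $Z(t)=\{i:d_i(t)=0\}$. The curve is **admissible** if, for almost every $t$, the set $Z(t)$ is proper and
$$\big(-\dot d_j(t)\big)_{j\notin Z(t)}\in V(Z(t)).\tag{2.4}$$
A **recovery curve** is an admissible curve that goes from $\mathbf 1=(1,\dots,1)$ to $0$ in finite time.

Think of $d$ as the depth on a large scale. The species in $Z(t)$ are abundant and are held at a managed equilibrium. The others recover or decline at their invasion rates.

**Theorem 2.1.** *Assume (A1)–(A3). The community $[n]$ is sustainable if and only if it has a recovery curve. More precisely:*

**(i)** *Suppose there is a recovery curve. Then there are $\varepsilon>0$, $z\in\mathcal S_+$ and a Borel map $u:(0,\infty)^n\to\mathcal S_+$ with*
$$u(y)\le e^{-\varepsilon}y,\qquad u(y)=z\quad\text{whenever } e^{-\varepsilon}y\ge z,$$
*such that the stationary strategy $X_t=u(Y_t)$ has the following properties. From every $x\in\mathcal S_+$ the first return to $z$ has a finite exponential moment. The chain has a unique invariant probability measure $\pi$ on $\mathcal S_+$. For all $x\in\mathcal S_+$ and Borel sets $G$,*
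$$\frac1T\sum_{t<T}1_G(X_t)\to\pi(G)\ \text{ a.s.},\qquad \limsup_{t\to\infty}\mathbb P_x(X_t\in G)\le C\pi(G),$$
*where $C$ is a constant. In particular, the community is stochastically persistent, both almost surely and in probability.*

**(ii)** *Suppose there is no recovery curve. Then for every $\varepsilon>0$ there is $C$ such that every $\varepsilon$-strategy, from every initial state, satisfies*
$$\sum_{t\ge0}\mathbb P\Big(\min_i X^i_t\ge e^{-M}\Big)\le C(1+M),\qquad M\ge0.\tag{2.5}$$
*In particular, $\min_iX^i_t\to0$ almost surely.*

The estimate (2.5) is what exponential decay would give. The identity of the rarest species may keep changing.

***Biological interpretation:*** *Whether a community can be maintained is decided by invasion rates into its managed subcommunities. Nothing else about the dynamics with all species present is needed. When it can be maintained, a rule based on the current stocks suffices, and this rule has constant escapement whenever all the stocks are high enough.*

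**Remark 2.1.** Assumption (A3) cannot be dropped. A single deterministic population with $g(0)<0<g(1)$ has the managed equilibrium $\delta_1$ but no recovery curve.

**Remark 2.2.** The margin only sets aside critical cases. In the lognormal example, replace $f$ by $e^sf$. The values of $s$ for which $[n]$ is sustainable form an open half-line $(s_*,\infty)$. A strategy without margin for $e^sf$ is an $\varepsilon$-strategy for $e^{s+\varepsilon}f$. So for $s<s_*$, (2.5) holds for all strategies, with or without margin.

### 2.3. Classification of two species dynamics

Two sufficient conditions follow at once.

- If $r_i(0)>0$ for all $i$, the straight segment from $\mathbf 1$ to $0$, traversed slowly, is a recovery curve.
- If $\mu$ is a managed equilibrium on $I$ and $r_j(\mu)>0$ for some $j\notin I$, then $I\cup\{j\}$ is sustainable. Follow a recovery curve of $I$ while $d_j$ increases fast enough, and then let $d_j$ decrease at rate $r_j(\mu)$.

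The second condition resembles the sequential permanence of Hofbauer and Schreiber (2022), but only one equilibrium has to be invadable. For $n=2$ we get a complete classification, up to relabelling.

1. If $r_1(0)>0$ and $r_2(0)>0$, the pair is sustainable. This includes bistable competitors.
2. If $r_1(0)>0\ge r_2(0)$, the pair is sustainable exactly when $r_2(\mu)>0$ for some managed equilibrium $\mu$ on $\{1\}$. Without such a $\mu$, the coordinate $d_2$ can never decrease.
3. If $r_1(0)\le0$ and $r_2(0)\le0$, no admissible curve from $\mathbf 1$ reaches the boundary, so the pair is not sustainable.

With more species, sequential invasion is not necessary.

**Example 2.1.** Take species $0,1,2,3$, with the indices $1,2,3$ read cyclically. Let $\phi_1,\phi_2,\phi_3$ be a continuous partition of unity on $[0,1]$ with $\phi_k(k/3)=1$ and $\phi_1(0)=1$. Let $\xi_t$ be uniform on $\{0,1\}$, and set $g(x,\xi)=2\xi\,r(x)$, where $r_0=1$ and
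$$r_k(x)=\phi_k(x_0)+(5x_{k-1}-2)\,\phi_{k-1}(x_0)-2\phi_{k+1}(x_0),\qquad k=1,2,3.$$

On $\{x_3=0\}$ we have $3r_1+2r_3\le0$, and the cyclic analogues hold on $\{x_1=0\}$ and $\{x_2=0\}$. On $\{x_0=0\}$ we have $r_3=-2$. By (2.3), no managed equilibrium on a proper subset can be invaded by all the missing species.

Next we show that $V(\{0,k\})$ contains the vector with rate $3$ for species $k+1$ and rate $-2$ for species $k-1$. On this face $r_k=3\phi_k(x_0)-2$. Put $X^0=(k/3)e^{-L^0}$ and $X^k=e^{-L^k}$, where
$$L^i_{t+1}=\big(L^i_t+\Delta^i_t-2\xi_{t+1}\big)^+,\qquad \Delta^0_t=\varepsilon,\qquad \Delta^k_t=\varepsilon+2\xi_{t+1}\big(1-r_k(X_t)\big).$$
This is an $\varepsilon$-strategy. When $\mathbb E\Delta^i_0<1$, the recursion has the stationary solution of Loynes (1962),
$$L^i_0=\sup_{m\ge0}\sum_{-m\le t<0}(\Delta^i_t-2\xi_{t+1}).$$
Since $\Delta^i\ge0$, the maximal ergodic inequality shows that $L^i_0\to0$ in probability when $\mathbb E\Delta^i_0\to0$. Apply this first to $i=0$ and then to $i=k$. As $\varepsilon\to0$ the equilibria concentrate at $x_0=k/3$, $x_k=1$, which proves the claim.

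Since $r(0)=(1,1,-2,-2)$, the polygon
$$(1,1,1,1)\to(0,0,3,3)\to(0,0,0,5)\to(0,\tfrac{10}3,0,0)\to(0,0,\tfrac{20}9,0)\to\cdots$$
is admissible. From the third vertex on, each step multiplies the depth by $2/3$. So the polygon is a recovery curve, and all four species can be maintained.

Every recovery curve here changes its zero set infinitely often. A last interval with constant zero set would give an equilibrium invadable by all the missing species.

## 3. The Ricker model: any number of species

This section needs neither (A3), the ceiling nor the margin. Let
$$g(x,\xi)=\rho(\xi)+A(\xi)x,\qquad r(x)=\bar\rho+\bar Ax,\qquad x\in\mathbb R^n_+,$$
where bars denote means. A proportional strategy $q\in[0,1]^n$ sets $X^i_t=(1-q_i)Y^i_t$. Given prices $p_i>0$, the yield in year $t$ is $P_t=\sum_ip_iq_iY^i_t$. Define
$$\mathcal K=\{x\ge0:\ x_ir_i(x)\ge0\text{ for all }i\},\qquad H(x)=\sum_ip_ix_i\big(e^{r_i(x)}-1\big).$$
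We assume (A1) and the following.

- **(R1)** The coefficients $\rho$ and $A$ are bounded.
- **(R2)** The set $\mathcal K$ is bounded, and for each $q$ there is a compact invariant set which every solution eventually enters.

Given (R1), condition (R2) holds if $A_{ii}\le-\alpha<0$ and $A_{ij}\le0$ for $j>i$, as one sees by bounding the coordinates in order (compare Hofbauer, Hutson and Jansen 1987). This covers competition, and food webs with self-limitation in which consumers are listed after their prey.

**Theorem 3.1.** *Assume (A1), (R1) and (R2), and let $H^*=\max_{\mathcal K}H$.*

**(a)** *For every $q$ and every initial state, $\limsup_T T^{-1}\sum_{t<T}P_t\le H^*$ almost surely.*

**(b)** *Let $x^*$ be a maximizer whose support $I$ is minimal under inclusion. Put $q_i=1-e^{-r_i(x^*)}$ for $i\in I$, and $q_i=1$ otherwise. Then the community $I$ is stochastically persistent, almost surely and in probability. From every initial state in which the species of $I$ are present,*
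$$\frac1T\sum_{t<T}X_t\to x^*,\qquad \frac1T\sum_{t<T}P_t\to H^*\qquad\text{almost surely.}$$

*Proof.* We use three facts about chains of the form (2.1) with $X_t=Y_t$, compact state space, and bounded log-fitnesses continuous in $x$ (Benaïm and Schreiber 2019, Proposition 3.1, Theorem 3.1 and its proof).

- Almost surely, all limit points of the occupation measures are invariant.
- A species supported by an ergodic measure has realized growth rate zero there.
- If some fixed positive combination of the realized growth rates is positive at every ergodic measure on the boundary, the chain is stochastically persistent in both senses.

(a) Species with $q_i=1$ disappear at once. For the others put $m_i=-\ln(1-q_i)$ and $h_i=p_i(e^{m_i}-1)$. The escapements form a chain with log-fitness $g-m$, and $P_t=h\cdot X_t$ for $t\ge1$.

Let $\bar x$ be the mean of an ergodic measure. Since $r$ is affine, $r_i(\bar x)=m_i\ge0$ whenever $\bar x_i>0$. Hence
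$$\bar x\in\mathcal K,\qquad h\cdot\bar x=H(\bar x)\le H^*.\tag{3.1}$$
The ergodic decomposition now gives (a).

(b) The case $I=\emptyset$ is trivial. Otherwise restrict all vectors and matrices to $I$, so that $m=r(x^*)$. The positive vector $x^*$ maximizes $H$ under the affine constraints $r_i\ge0$. So there are multipliers $\lambda_i\ge0$ with $\nabla H(x^*)+\bar A^{\top}\lambda=0$. This reads
$$h=-\bar A^{\top}w,\qquad w_i:=p_ix_i^*e^{m_i}+\lambda_i>0.$$
Consequently, for every $x$,
$$\sum_{i\in I}w_i\big(r_i(x)-m_i\big)=w^{\top}\bar A(x-x^*)=H^*-h\cdot x.\tag{3.2}$$

An ergodic measure on the boundary has a mean $\bar x$ with support strictly inside $I$. By (3.1) and minimality, $h\cdot\bar x=H(\bar x)<H^*$. So the integral of (3.2) against that measure is positive, and the community $I$ is persistent.

It follows that every limit point of the occupation measures lives on the interior, and its mean solves $r(\bar x)=m$. It remains to show that $\bar A$ is invertible. If $\bar Av=0$ with $v\ne0$, then $h\cdot v=0$, so $r=m$ and $H=H^*$ along the line $x^*+sv$. This line meets the boundary of the orthant, contradicting minimality. Hence $\bar x=x^*$, and both limits follow. ∎

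***Biological interpretation:*** *The proportional problem can be solved without knowing whether the community has cycles, chaos or alternative states. By (3.2), the shadow value $\sum_iw_i\ln X^i_t$ of the stocks tends to rise exactly when the current yield is below the optimum. Losing a retained species would lower the yield, and so it is resisted.*

**Remark 3.1.** Hening (2019) concluded, partly from simulations, that one should never harvest both a predator and its prey. This does not hold for all parameters. Take $p=(1,1)$ and
$$r_1=1-x_1-x_2,\qquad r_2=-1+5x_1-cx_2.$$
On $\{x_2=0\}$ the function $H$ is maximal at a point $\hat x\in(0.4,0.5)$. There $r_1>0$, $r_2>0$, and
$$\partial_2H=e^{5\hat x-1}-1-\hat xe^{1-\hat x}>0.$$
So every maximizer has $x_2>0$. It also has $r_2>0$, since otherwise the predator would only lower $H$. Finally, $x_2\le4/c$ on $\mathcal K$, so the maximizers tend to $(\hat x,0)$ as $c\to\infty$. For large $c$ they have $r_1>0$, and both species are harvested.

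## Appendix A. Managing a subcommunity

Put $b_t=1+b(\xi_t)$ and $B=\mathbb Eb_1$. Then $\|r\|\le B$, so a nonempty $V(I)$ contains $-B\mathbf 1$. A *strategy on $I$* takes values in $\mathcal S^I_+$, and its depth $D_t$ has only the coordinates in $I$. We use three elementary facts throughout.

- At a stopping time we may cut the state down to any lower value and continue with an independent copy of another strategy. The margin of the result is the smaller of the two margins.
- If $\tau$ is a stopping time and $G\in\mathcal F_\tau$ has positive probability, with $\tau<\infty$ on $G$, then $(X_{\tau+t})$ is an $\varepsilon$-strategy under $\mathbb P(\cdot\mid G)$. So estimates that are uniform over strategies also hold conditionally on $\mathcal F_\tau$.
- After $k$ consecutive bad years, $X\le e^{-k\varepsilon}\mathbf 1$. So the mean time to fall below a given positive level is bounded uniformly over $\varepsilon$-strategies.

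Call $I$ **recoverable** if there are $\varepsilon,c,R>0$ such that, for every integer $N\ge1$, some $\varepsilon$-strategy on $I$ with all initial depths equal to $N$ has a stopping time $\tau$ with
$$\|D_\tau\|\le R,\qquad \mathbb Ee^{c\tau}\le e^N.\tag{A.1}$$
We then write $z=e^{-R}\mathbf 1_I$. To *recover* from a state of depth $D$ means to cut down to a common integer depth $N\le1+\|D\|$ and apply this strategy. This takes mean time at most $(1+\|D\|)/c$. The empty set is trivially recoverable.

**The induction.** We prove Theorem 2.1, Proposition B.1 and Lemma C.1 together, by induction on $n$. Each subcommunity satisfies (A1)–(A3), and its sets $V$ are projections of ours. So we may assume that every proper subcommunity is of one of two kinds:

- it is sustainable, has a recovery curve and is recoverable; or
- it is not sustainable, and satisfies (2.5) and the conclusion of Lemma C.1.

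**Lemma A.1 (reserves).** *Let $X$ be an $\varepsilon$-strategy, let $0<\varepsilon'\le\varepsilon$, and let $\eta>0$ be small enough in terms of $\varepsilon'$. Suppose $\tilde X_0$ is $\mathcal F_0$-measurable and $X_0\le\tilde X_0\le\max(X_0,\eta\mathbf 1)$. Define*
$$\tilde X^i_{t+1}=\max\Big\{X^i_{t+1},\ \min\big(\eta,\ \tilde X^i_te^{g_i(X_t,\xi_{t+1})-\varepsilon'}\big)\Big\}.$$
*Then $\tilde X$ is an $\varepsilon'/2$-strategy and $X_t\le\tilde X_t\le\max(X_t,\eta\mathbf 1)$. With $S^i_{s,t}=\sum_{k=s}^{t-1}(g_i(X_k,\xi_{k+1})-\varepsilon')$, its depth satisfies*
$$\tilde D^i_t\le\max\Big\{\tilde D^i_s-S^i_{s,t},\ \ln(1/\eta)-\min_{s<k\le t}S^i_{k,t}\Big\},\qquad s<t.\tag{A.2}$$

*Proof.* The bounds on $\tilde X_t$ are immediate. Both terms in the maximum defining $\tilde X^i_{t+1}$ are at most $\tilde X^i_te^{g_i(X_t,\xi_{t+1})-\varepsilon'}$. By (A2), for small $\eta$, replacing $X_t$ by $\tilde X_t$ changes $g$ by at most $\varepsilon'/2$. This gives the margin. For (A.2), iterate
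$$\tilde D^i_{t+1}\le\max\{\ln(1/\eta),\ \tilde D^i_t-g_i(X_t,\xi_{t+1})+\varepsilon'\}.\qquad∎$$

By (2.2) and (A.2), the species present in $\tilde X_0$ satisfy
$$\|\tilde D_t-\tilde D_s\|\le\ln(1/\eta)+\sum_{s<k\le t}b_k.\tag{A.3}$$
We call a strategy **tame** if it satisfies a bound of this form.

The next two lemmas show that $V(I)$ describes the growth that can be offered to the missing species.

**Lemma A.2.** *Let $I$ be recoverable, let $\mu$ be a managed equilibrium on $I$, and let $\delta>0$. There is a strategy on $I$, with positive margin and $X_0\le z$, and a stopping time $\theta\ge1$ with a finite exponential moment, such that $X_\theta\ge z$ and*
$$\Big\|\mathbb E\sum_{t<\theta}g(X_t,\xi_{t+1})-r(\mu)\,\mathbb E\theta\Big\|\le\delta\,\mathbb E\theta .$$

*Proof.* Take the stationary Markov chain with law $\mu$ and margin $\varepsilon$. By the ergodic theorem for stationary Markov chains, the averages of $r(X_t)$ converge to a function $\hat r(X_0)$ with mean $r(\mu)$.

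Condition on the first $k\ge R/\varepsilon$ years being bad, and restart the clock at time $k$. The new strategy starts below $z$. The conditioning event is independent of the original $X_0$, so
$$T^{-1}\mathbb E\sum_{t<T}r(X_t)\to r(\mu).$$
The new laws of $X_T$ are bounded by a fixed multiple of $\mu$, so $\|D_T\|/T\to0$ in probability.

Apply Lemma A.1 with $\tilde X_0=\max(X_0,\eta\mathbf 1_I)$. Take $\eta\le e^{-R}$ so small that $r$ changes by at most $\delta/2$. Then $\tilde X_0\le z$. By (A.3) the variables $\|\tilde D_T\|/T$ are uniformly integrable, so $\mathbb E\|\tilde D_T\|=o(T)$.

Follow $\tilde X$ for $T$ years and then recover, in time $\tau$. We have $\mathbb E\tau=o(T)$. By (A.1), (A.3) and Jensen's inequality, $\tau$ has an exponential moment. Take $\theta=T+\tau$ with $T$ large. ∎

For a probability vector $\ell$ indexed by $[n]\setminus I$, let $\Lambda_I(\ell)=\sup_{v\in V(I)}\ell\cdot v$. Since $V(I)$ is convex, closed and closed downward, the inequalities $\ell\cdot v\le\Lambda_I(\ell)$ with rational $\ell$ characterize it.

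**Lemma A.3.** *Let $I$ be proper and sustainable. For each $\varepsilon>0$ there is $C$ such that all $\varepsilon$-strategies on $I$ satisfy, for all $T$ and $\ell$,*
$$\mathbb E\sum_{t<T}\ell\cdot r(X_t)\le\Lambda_I(\ell)\,T+C\big(1+\mathbb E\|D_T\|\big).$$

*Proof.* We may assume $T\ge1$ and $\mathbb E\|D_T\|<\infty$. Suppose first that $X_0\le z$. Follow the strategy for $T$ years and recover. At the resulting time $\theta=T+\tau$, cut down to an independent copy of $X_0$.

Consider the probability measure
$$\frac1{\mathbb E\theta}\,\mathbb E\sum_{t<\theta}\delta_{(X_t,\,\xi_{t+1},\,X_{t+1})}.$$
Its first and third marginals agree. Its second coordinate has the law of $\xi_1$ and is independent of the first, because $\{t<\theta\}\in\mathcal F_t$. So its first marginal is a managed equilibrium, and
$$\mathbb E\sum_{t<\theta}\big(\ell\cdot r(X_t)-\Lambda_I(\ell)\big)\le0.$$
The recovery years change this sum by at most $2B\,\mathbb E\tau\le 2B(1+\mathbb E\|D_T\|)/c$.

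In general, let $\sigma$ be the first time that $X_\sigma\le z$. Apply the first case conditionally on $\{\sigma=s\}$ for each $s<T$. The years before $\sigma$ contribute at most $2B\,\mathbb E\sigma$, which is bounded. ∎

## Appendix B. Persistence

**Proposition B.1.** *If $[n]$ has a recovery curve, then it is recoverable.*

Say that events indexed by $N$ hold *with overwhelming probability* if they fail with probability at most $e^{-cN}$, for some $c>0$ and all large $N$.

Let $\mathcal R$ be the set of $d\in\mathbb R^n_+$ with the following property. For each $\delta>0$ there are $\varepsilon>0$, $\Theta\ge1$, $\varepsilon$-strategies with $D_0=N\mathbf 1$, and stopping times $\tau\le\Theta N$, such that
$$D_\tau\le N(d+\delta\mathbf 1)\quad\text{with overwhelming probability.}$$
The set $\mathcal R$ contains $\mathbf 1$, is closed, and is closed upward.

**Lemma B.1.** *Let $d\in\mathcal R$ vanish on a proper set $I$. Let $v\in V(I)$ and $h>0$. If $d'\in\mathbb R^n_+$ and $d'_j\ge d_j-hv_j$ for all $j\notin I$, then $d'\in\mathcal R$.*

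*Proof.* By the closure properties of $\mathcal R$, it suffices to treat the point with $d'_I=0$ and $d'_j=(d_j-hr_j(\mu))^+$, for a managed equilibrium $\mu$ on $I$. The set $I$ is recoverable by induction. Fix $\delta\in(0,1)$. Constants $C$ below do not depend on $\delta$ or $N$.

First reach depth at most $N(d+\delta\mathbf 1)$. Cut down to depth $\lceil\delta N\rceil$ on $I$ and to depth $N(d_j+\delta)$ for $j\notin I$, and restart the clock.

Define an auxiliary strategy $X$ on $I$, in which the other species are absent. It first recovers. By (A.1) this takes at most $C\delta N$ years, with overwhelming probability. It then runs $\lceil hN/\mathbb E\theta\rceil$ independent cycles from Lemma A.2, ending at a time $T$ with $X_T\ge z$.

The length of a cycle has an exponential moment. So does the sum of the $b_t$ over a cycle, by Cauchy–Schwarz and the exponential martingale of $\sum b_t$. Apply Chernoff's bound to the sums over complete cycles, to the largest single cycle, and to the $b_t$ during the initial recovery. With overwhelming probability,
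$$|T-hN|\le C\delta N,\qquad \max_{s\le T}\Big\|\sum_{t=s}^{T-1}g(X_t,\xi_{t+1})-(T-s)\,r(\mu)\Big\|\le C\delta N.$$

Now restore the other species by Lemma A.1, with $\varepsilon'\le\delta$. Their initial densities are below $\eta$ for large $N$. For $i\in I$ we have $\tilde D^i_T\le R$. For $j\notin I$, (A.2) gives
$$\tilde D^j_T\le N\max\{d_j-hr_j(\mu),\ -hr_j(\mu),\ 0\}+C\delta N=Nd'_j+C\delta N$$
for large $N$. Truncate $T$ at $(h+C\delta)N$. As $\delta$ is arbitrary, $d'\in\mathcal R$. ∎

**Lemma B.2.** *If $d$ is admissible on $[t_0,t_1]$, never equals $0$, and $d(t_0)\in\mathcal R$, then $d(t_1)\in\mathcal R$.*

*Proof.* Let $L$ be a Lipschitz constant. We use induction on $k=\max_t|Z(t)|$. Near any time $s$ we have $Z(t)\subset Z(s)$. By compactness we may therefore assume that $Z(t)\subset J$ for all $t$, where $J$ is proper and $|J|=k$.

Let $\mathcal T=\{t:Z(t)=J\}$, a closed set. Below, $w\ge0$ denotes any vector vanishing on $J$. The curve $d+w$ is admissible and has the same zero sets as $d$.

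First let $s<t$ be the endpoints of a component of $[t_0,t_1]\setminus\mathcal T$. There are none if $k=0$. We claim that
$$d(s)+w\in\mathcal R\ \Longrightarrow\ d(t)+w\in\mathcal R.\tag{B.1}$$
If $s\in\mathcal T$, then $d(s+h)+w+Lh\mathbf 1_{J^c}\ge d(s)+w$, so this point is in $\mathcal R$. The induction hypothesis on $[s+h,t-h]$ gives $d(t-h)+w+Lh\mathbf 1_{J^c}\in\mathcal R$. Let $h\to0$. If $s\notin\mathcal T$, use the induction hypothesis directly on $[s,t-h]$.

Next let $s<t$ both lie in $\mathcal T$. If $\mathcal T\cap[s,t]$ has positive measure, the average of $-\dot d_{J^c}$ over it belongs to $V(J)$, by convexity. Lemma B.1 then gives
$$d(s)+w\in\mathcal R\ \Longrightarrow\ d(t)+w+L\,\big|[s,t]\setminus\mathcal T\big|\,\mathbf 1_{J^c}\in\mathcal R.\tag{B.2}$$
If that set is null, (B.2) holds because $\mathcal R$ is closed upward.

Choose finitely many components, including any that contain $t_0$ or $t_1$, so that the others have total length below $\delta$. Use (B.1) on the chosen components and (B.2) on the remaining intervals. This gives $d(t_1)+w\in\mathcal R$ with $\|w\|\le L\delta$. Let $\delta\to0$. ∎

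*Proof of Proposition B.1.* Apply Lemma B.2 to a recovery curve before its first zero. Since $\mathcal R$ is closed, $0\in\mathcal R$.

Take the corresponding strategies for $\delta=1/2$, with $\tau\ge1$. Make them tame by Lemma A.1, with $\tilde X_0=X_0$. Put $N'=\lceil\|\tilde D_\tau\|\rceil$. On the event of failure use (A.3) and Cauchy–Schwarz. For small $\gamma>0$ and large $N$,
$$\mathbb E\exp\Big(\gamma N'+\frac{\gamma\tau}{4\Theta}\Big)\le e^{\gamma(3N/4+1)}+e^{-cN/2}e^{C\gamma N},$$
with $C$ independent of $\gamma$. Fix $\gamma\le\min(1,c/(2C))$. The right side is then at most $e^{\gamma N}$ for all $N$ above some $R$.

Repeat the procedure from depth $N'\mathbf 1$ until the depth is at most $R$. Let $N_k$ and $T_k$ be the depth and the elapsed time after $k$ rounds. Then $\exp(\gamma N_k+\gamma T_k/(4\Theta))$ is a supermartingale. Fatou's lemma gives (A.1). ∎

*Proof of Theorem 2.1(i).* Take $\varepsilon,c,z$ from (A.1). Let
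$$\Phi(x,\xi)=\min\big(e^{-\varepsilon}xf(x,\xi),\mathbf 1\big)$$
be the largest permitted next escapement. On $\mathcal S$ define $W_0=1$ and
$$W_{k+1}(y)=\begin{cases}1,&y\ge z,\\[2pt] e^c\min_{0\le x\le y}\mathbb EW_k(\Phi(x,\xi_1)),&\text{otherwise.}\end{cases}$$
These functions are lower semicontinuous and increase with $k$. By backward induction, $W_k(y)\le\mathbb Ee^{c\min(\tau,k)}$ for every $\varepsilon$-strategy with $X_0\le y$ and every stopping time with $X_\tau\ge z$. Hence $W=\sup_kW_k$ satisfies
$$W(y)\le e^{1+\|\ln y\|}\quad\text{on }\mathcal S_+.$$
Off $\mathcal S_+$ we have $W_k=e^{ck}$, so $W=\infty$.

Increasing limits of lower semicontinuous functions commute with minima over compact sets. So $W$ satisfies the same recursion, with $W$ on both sides. A lower semicontinuous function on a closed set with compact fibres has a Borel minimizer (Bertsekas and Shreve 1978, Proposition 7.33). Call it $\psi(y)$, and put $\psi(y)=z$ for $y\ge z$. Since $W=\infty$ off $\mathcal S_+$, the map $\psi$ preserves $\mathcal S_+$. Define
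$$u(y)=\psi\big(\min(e^{-\varepsilon}y,\mathbf 1)\big).$$

Let $\tau_z=\inf\{t\ge1:X_t=z\}$. Given $\xi_1$, the process $e^{c(t-1)}W(\Phi(X_{t-1},\xi_t))$, $t\ge1$, stopped at $\tau_z$, is a martingale. By Fatou's lemma, Jensen's inequality and (A2), for small $s>0$,
$$\mathbb E_xe^{sc(\tau_z-1)}\le\mathbb E\,W(\Phi(x,\xi_1))^s<\infty .$$

Thus $z$ is a positive recurrent atom reached from every $x\in\mathcal S_+$. The normalized occupation measure $\pi$ of an excursion from $z$ is the unique invariant probability measure on $\mathcal S_+$. It is a managed equilibrium. The strong law for i.i.d. excursions gives the almost sure limit. Decomposing at the last visit to $z$ gives
$$\mathbb P_x(X_t\in G)\le\mathbb P_x(\tau_z>t)+\pi(G)\,\mathbb E_z\tau_z.\qquad∎$$

## Appendix C. Extinction

Assume from now on that $[n]$ has no recovery curve. Call a curve **$\varepsilon$-admissible** if (2.4) holds with $-\dot d_j+\varepsilon$ in place of $-\dot d_j$.

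**Lemma C.1.** *For $\varepsilon\in(0,1]$ and $L\ge1$ there is $c>0$ such that every $\varepsilon$-admissible $L$-Lipschitz curve on $[0,T]$ satisfies $\|d(t)\|\ge ct$.*

*Proof.* **Step 1.** There is $a>0$ such that, for every such curve and every $s>0$, some sustainable proper set $J$ satisfies
$$d_j(s)\ge a\min(s,\|d(s)\|),\qquad j\notin J.\tag{C.1}$$

Order the coordinates at time $s$ as $d_{(1)}\le\dots\le d_{(n)}$, and let $J_m$ index the first $m$ of them. Let $k<n$ be the largest index for which $J_k$ is sustainable.

Take $k<m<n$. The coordinates outside $J_m$ are positive on $(s-h,s]$, where $h=\min(s,d_{(m+1)}/L)$. There $Z$ is almost everywhere a sustainable subset of $J_m$, and hence a proper subset. So the projection of $d$ is $\varepsilon$-admissible for the community $J_m$. By induction, $d_{(m)}\ge c'h$. Iterating from $m=n-1$ down to $k+1$ gives (C.1) with $J=J_k$.

**Step 2.** For each sustainable proper $J$, follow a recovery curve of $J$ while the other coordinates increase at speed $B$. This is an admissible curve from $\mathbf 1$ to a point $y^J$ that vanishes on $J$. Let $C_0$ be the largest of the norms $\|y^J\|$.

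For almost every $s>0$, the set $Z(s)$ is proper and sustainable. Fix such an $s$, take $J$ from (C.1), and set
$$\kappa_0=\frac a{2C_0},\qquad\lambda=\frac1{\kappa_0\min(s,\|d(s)\|)}.$$
Both $y^J$ and $\lambda d(s)$ vanish on $Z(s)$, and in every other coordinate $\lambda d(s)$ is strictly larger. The segment from $y^J$ to $\lambda d(s)$ is therefore admissible if traversed fast enough.

**Step 3.** Suppose $d\ne0$ on $[s,t]$. Put
$$\chi(s,t')=\exp\Big(-\varepsilon\int_s^{t'}\frac{dv}{\|d(v)\|}\Big),\qquad \sigma(t')=\int_s^{t'}\chi(s,v)\,dv,$$
and define a curve by $\hat d(\sigma(t'))=\chi(s,t')\,d(t')$. Then
$$-\frac{d\hat d_j}{d\sigma}=-\dot d_j+\frac{\varepsilon d_j}{\|d\|}\le-\dot d_j+\varepsilon,$$
so $\hat d$ is admissible. So is $\lambda\hat d(\cdot/\lambda)$. With Step 2, we obtain an admissible curve from $\mathbf 1$ to $y=\lambda\chi(s,t)d(t)$.

If $\|y\|<1$, we can extend this curve by a fast segment to $\beta\mathbf 1$, where $\|y\|<\beta<1$. Joining copies scaled by $1,\beta,\beta^2,\dots$ in both space and time then gives a recovery curve. This is excluded, so
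$$\chi(s,t)\,\|d(t)\|\ge\kappa_0\min(s,\|d(s)\|).\tag{C.2}$$
By continuity, (C.2) holds for all $s>0$ such that $d\neq0$ on $[s,t]$. It shows that $d$ cannot return to $0$. The zeros of $d$ form a null set, so $d\ne0$ on $(0,T]$.

**Step 4.** Suppose $\|d(t)\|<\kappa_0t/2$. For $s\in[t/2,t]$, the minimum in (C.2) must then be $\|d(s)\|$. Hence
$$\partial_s\chi(s,t)=\frac{\varepsilon\chi(s,t)}{\|d(s)\|}\ge\frac{\varepsilon\kappa_0}{\|d(t)\|}.$$
Integrate over $[t/2,t]$ and use $0<\chi\le1$. This gives $\|d(t)\|\ge\varepsilon\kappa_0t/2$. So $c=\varepsilon\kappa_0/2$ works in both cases. ∎

**Lemma C.2.** *Consider $\varepsilon$-strategies on $[n]$, tame with a common constant, with $N\le\|D_0\|\le N+1$ and $N\to\infty$. The processes $d^N(t)=D_{\lfloor Nt\rfloor}/N$ are tight. Every limit $d$ is almost surely $B$-Lipschitz, has $\|d(0)\|=1$, and is $\varepsilon/2$-admissible up to its first zero.*

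*Proof.* Tightness and the Lipschitz bound follow from (A.3) and the law of large numbers.

Fix a proper set $I$, and numbers $t>0$, $a>0$ and $0<h<a/(2B)$. Choose $\eta$ so that changing $x$ by at most $\eta$ changes $g$ by at most $\varepsilon/2$. Work conditionally on $\mathcal F=\mathcal F_{\lfloor Nt\rfloor}$, on the event
$$G=\Big\{\min_{j\notin I}d^N_j(t)>a\Big\}.$$

From time $\lfloor Nt\rfloor$, let $X'$ be the projection of $X$ to the face $I$, up to the first time that a species outside $I$ exceeds $\eta$. Afterwards let $X'$ take the largest escapement allowed by the margin $\varepsilon/2$. Then $X'$ is a tame $\varepsilon/2$-strategy on $I$.

This switch occurs before time $N(t+h)$ only if the intervening $b_k$ sum to more than $3aN/4$. That event is independent of $\mathcal F$ and has probability $o(1)$. By (A.3) it contributes $o(1)$ to the expectations below. Before the switch, for $j\notin I$, the depth $D^j$ decreases in one step by at most $g_j(X',\xi)-\varepsilon/2$.

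If $I$ is sustainable, Lemma A.3 therefore gives, on $G$,
$$\mathbb E\big[\ell\cdot(d^N(t)-d^N(t+h))\mid\mathcal F\big]\le\big(\Lambda_I(\ell)-\tfrac\varepsilon2\big)h+C\,\mathbb E\big[\|d^N_I(t+h)\|\mid\mathcal F\big]+o(1).\tag{C.3}$$

If $I$ is not sustainable, (2.5) holds for $I$ by induction. So $X'$ stays at depth at most $M$ for $hN$ years with probability at most $C(1+M)/(hN)$. Taking $M=hN/(4C)$ gives, on $G$,
$$\mathbb E\Big[\sup_{s\le h}\|d^N_I(t+s)\|\ \Big|\ \mathcal F\Big]\ge c_1h-o(1).\tag{C.4}$$
The constants $C$ and $c_1>0$ do not depend on $h$.

Multiply (C.3) and (C.4) by bounded continuous nonnegative functions of finitely many values of the path up to time $t$, chosen to vanish off $G$. Take expectations and pass to the limit, using the uniform integrability from (A.3). The two inequalities then hold for $d$ and its natural filtration $(\mathcal G_t)$, without error terms, on $\{\min_{j\notin I}d_j(t)>a\}$.

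For almost every $t>0$, the curve $d$ is almost surely differentiable at $t$. The derivative is $\mathcal G_t$-measurable, since it equals the left derivative. Also $\dot d_i(t)=0$ for $i\in Z(t)$, since $d_i\ge0$.

On $\{Z(t)=I\}$, divide the two inequalities by $h$ and let $h\to0$ by dominated convergence. If $I$ is not sustainable, (C.4) gives $0\ge c_1$, so the event is null. If $I$ is sustainable, (C.3) gives
$$-\ell\cdot\dot d(t)+\varepsilon/2\le\Lambda_I(\ell).$$
Let $a$ and $\ell$ range over rational values, and apply Fubini's theorem. ∎

*Proof of Theorem 2.1(ii).* By Lemma A.1 with $\tilde X_0=\max(X_0,\eta\mathbf 1)$, every $\varepsilon$-strategy lies below a tame $\varepsilon/2$-strategy on $[n]$, with a tameness constant depending only on $\varepsilon$. It suffices to prove (2.5) for these.

By Lemmas C.1 and C.2, every limit curve satisfies $\|d(t)\|\ge\max(ct,1-Bt)$. In particular it never vanishes. Put $\kappa=c/(2c+2B)$ and fix an integer $\Theta\ge9/c$. Uniformly over our strategies with $N\le\|D_0\|\le N+1$,
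$$\mathbb P\Big(\min_{t\le\Theta N}\|D_t\|\ge\kappa N,\ \ \|D_{\Theta N}\|\ge8N\Big)\to1\qquad(N\to\infty).\tag{C.5}$$
Otherwise a sequence of counterexamples would have a limit violating the bound on $d$.

Fix a large integer $N_0$ and divide time into stages. At the start of stage $k$ put $N_k=\max(N_0,\lfloor\|D\|\rfloor)$.

- If $\|D\|<N_0$, the stage lasts until $\|D\|\ge2N_0$. Its mean length is bounded, because of the bad years.
- Otherwise it lasts $\Theta N_k$ years, but is stopped as soon as $\|D\|<\kappa N_k$.

A stage of the second kind ends with $\|D\|\ge\kappa N_k/2$, unless some $b_t$ in it exceeds $\kappa N_k/2$. This has probability $o(1/N_k)$. Together with (C.5), for large $N_0$ and for stages of both kinds, we get
$$\mathbb E\big[1/N_{k+1}\mid\text{the past at the start of stage }k\big]\le\frac1{2N_k}.$$
The conditional mean length of stage $k$ is at most $CN_k$.

Start from the first stage with $N_k\in[2^m,2^{m+1})$. By Markov's inequality, $N_{k+j}<2^{m+1}$ has conditional probability at most $2^{1-j}$. So the expected number of stages with $N_k$ in this interval is at most $4$. Their expected total length is at most $8C\,2^m$.

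Count each year in the stage that has begun and not yet ended. A year with $\|D_t\|\le M$ can then only belong to a stage with $N_k\le\max(N_0,M/\kappa)$. Summing over $m$ gives (2.5).

The Borel–Cantelli lemma now gives $\min_iX^i_t\to0$ almost surely. Finally, a managed equilibrium on $[n]$ would give a stationary strategy for which the sum in (2.5) is infinite when $M$ is large. So $[n]$ is not sustainable, and the induction is complete. ∎
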